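\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,geometry,hyperref}

\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\lsp}{\lambda^{\mathrm{spat}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp thresholds for spectral clustering of time-evolving networks with fluctuating degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer-operator methods identify the communities of a temporal network with the metastable sets of a random walk that runs through its snapshots. When degrees change, the walker is out of equilibrium, and these sets need not reflect the snapshots. We determine when they do, for weighted undirected snapshots of comparable volume with boundedly many large communities and an initial distribution comparable to the degrees. Suppose that the communities mix at rate $\sigma<1$ and that degrees change by a factor of at most $\Delta$ per step, and let $\theta=\log\Delta/\log\sigma^{-2}$. For $\theta<1$, a set of volume $b$ holds walker mass at most $Cb^{1/(1+\theta)}$. Moreover, two or more communities with cut weight and migration at most $\phi$ force the spatial spectral gap of the spatio-temporal walk below $C\phi^{1/(1+\theta)}$. If $\phi$ is polylogarithmically small, the communities stay populated and the horizon is at least logarithmic, then the slow eigenvectors are nearly constant on the communities. If in addition $\theta<1/2$, the set holds mass at least $cb^{1/(1-\theta)}$ and the gap is at least $c\gamma^{1/(1-\theta)}$, where $\gamma$ is the absolute spectral gap of the snapshots. The constants do not depend on the number of nodes or snapshots. Both exponents and both thresholds are optimal. In particular, for $\theta>1$ the walk can invent permanent communities in a sequence of expanders, and can miss communities that are present in every snapshot.
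\end{abstract}

\section{Introduction}

Spectral clustering of a static network rests on a correspondence between structure and dynamics. A set with few outgoing edges retains a random walker, and a set that retains the walker has few outgoing edges. Communities of conductance $\phi$ give eigenvalues within $O(\phi)$ of one, and if they are well connected internally, the associated eigenvectors are nearly constant on them \cite{PSZ}. The correspondence holds because the stationary walker occupies each node in proportion to its degree.

Trower, Djurdjevac Conrad and Klus \cite{TDK}, and in greater generality Bla\v{s}kovi\'c, Conrad, Klus and Djurdjevac Conrad \cite{BCKD}, carry this approach over to temporal networks. Their walker takes one step in each snapshot, and communities are defined as its coherent sets \cite{FSM}. Multi-view canonical correlation analysis then leads to a reversible space--time transition matrix $\bC_H$, whose leading spatial eigenvectors are used for clustering. The method performs well on benchmarks, and exit times are offered in \cite{BCKD} as an intuitive explanation of when it succeeds.

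The edges of the space--time network are, however, weighted by the current distribution $\mu_t$ of the walker, which depends on the whole past. Cheeger inequalities for space--time graphs, as used for the supra-Laplacian in \cite{FKK}, therefore relate the spectrum of $\bC_H$ to cuts weighted by $\mu_t$. They do not say whether these cuts resemble the cuts of the data. This is the question we address: when are the communities of the walk the communities of the network?

Changing degrees are a known source of trouble. They can make hitting times exponentially long \cite{AKL} and slow down consensus algorithms \cite{OT}, and uniformly bounded time-dependent conductances can destroy Gaussian heat kernel estimates \cite{HK}. Positive results typically assume a common stationary distribution \cite{SZ} or a specific random evolution \cite{CSZ}. The singular value method of Saloff-Coste and Z\'u\~niga \cite{SCZ} is more general, but its quantitative use relies on \emph{stability}, that is, on a pointwise comparison of $\mu_t$ with a fixed measure. As our examples show, stability with constants independent of the network size fails on sequences of expanders under arbitrarily small degree fluctuations.

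We show that a power-law substitute for stability survives. It is governed by the number
\begin{equation}\label{eq:theta}
\theta=\frac{\log\Delta}{\log\sigma^{-2}},
\end{equation}
which compares the factor $\Delta$ by which a degree can change in one step with the rate $\sigma$ at which the communities mix. For snapshots of comparable volume with boundedly many large communities (definition~\ref{def:adm}), we obtain three results.
\begin{itemize}
\item[(i)] \emph{Distortion.} For $\theta<1$, we have $\mu_t(E)\le C\vol_t(E)^{1/(1+\theta)}$ for every set $E$, however the communities evolve. For $\theta<1/2$, we also have $\mu_t(E)\ge c\vol_t(E)^{1/(1-\theta)}$, provided that the communities are well separated, evolve slowly and stay populated (theorem~\ref{thm:dist}).
\item[(ii)] \emph{Spectrum.} Let $\phi$ bound the cut weight and the migration per step, and let $\gamma$ be the absolute spectral gap of the snapshots. Suppose that $\phi$ is polylogarithmically small, the communities stay populated and the horizon is at least logarithmic. For $\theta<1$, the slow eigenvectors of $\bC_H$ are then nearly constant on the communities (theorem~\ref{thm:vec}). With at least two communities, the leading spatial eigenvalue satisfies
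\[
c\,\gamma^{1/(1-\theta)}\;\le\;1-\lsp_1\;\le\;C\,\phi^{1/(1+\theta)},
\]
where the lower bound requires $\theta<1/2$ (theorem~\ref{thm:val}).
\item[(iii)] \emph{Optimality.} Neither exponent can be improved. The lower bounds fail completely for $\theta>1/2$, and the upper bounds for $\theta>1$. In the latter regime the walk can both invent and miss communities (theorem~\ref{thm:sharp}).
\end{itemize}

The change-of-measure estimate that gives contraction in $L^2$ for $\theta<1$ is standard and has the form of a Lasota--Yorke inequality \cite{LY}. Our tail estimates use truncations in the manner of De Giorgi \cite{DG}, and our examples build on the mechanism of \cite{AKL}, in which nodes exchange roles in step with the walker. To our knowledge, the sharp exponents, the second threshold $\theta=1/2$ and the results on $\bC_H$ are new.

Section~\ref{sec:bg} fixes the setting. Sections~\ref{sec:dist} and~\ref{sec:spec} treat the distribution of the walker and the spectrum of $\bC_H$, section~\ref{sec:ex} contains the extremal examples, and section~\ref{sec:con} concludes. All lemmas are proved in appendix~\ref{app}.

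\section{Theoretical background}\label{sec:bg}

Let $G_1,\dots,G_M$, with $M\ge2$, be snapshots on a set $V$ of $N$ nodes. They have symmetric nonnegative weights $\omega_t(x,y)$, with loops allowed, and positive degrees $d_t(x)=\sum_y\omega_t(x,y)$. For $g\colon V\to\mathbb R$ we write
\[
\vol_t(g)=\sum_xd_t(x)g(x),\qquad \|g\|_t^2=\vol_t(g^2),
\]
and we identify sets with their indicator functions. The inner product of $\|\cdot\|_t$ is $\la\cdot,\cdot\ra_t$.

\subsection{Spatio-temporal random walks}

The walker $X_t$ has initial distribution $\mu_1$ and transition matrices $S_t(x,y)=\omega_t(x,y)/d_t(x)$. Its distribution at time $t$ is $\mu_t$, and $\mu_t(g)=\e g(X_t)$. The multi-step Koopman operators are $K_{ts}=S_t\cdots S_{s-1}$.

Given symmetric coupling weights $w_{ts}\ge0$ with $w_{tt}=0$, let $r_t=\sum_sw_{ts}$ and $h_{ts}=w_{ts}/r_t$. The operator of \cite{BCKD} acts on space--time observables $f=(f_1,\dots,f_M)$ by
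\[
(\bC_Hf)_t(x)=\sum_sh_{ts}\,\e[f_s(X_s)\mid X_t=x].
\]
It is self-adjoint with respect to the distribution $\nu(x,t)\propto r_t\mu_t(x)$. With $Y_t=f_t(X_t)$, expanding the squares gives
\begin{equation}\label{eq:ray}
\frac{\la f,(I-\bC_H)f\ra_\nu}{\|f\|_\nu^2}
=\frac{\sum_{t<s}w_{ts}\,\e(Y_t-Y_s)^2}{\sum_tr_t\|f_t\|_{\mu_t}^2}.
\end{equation}
We call $f$ \emph{spatial} if $\mu_t(f_t)=0$ for all $t$. The spatial observables form an invariant subspace, on which the eigenvalues are denoted by $\lsp_1\ge\lsp_2\ge\cdots$.

We take $w_{ts}=w(|t-s|)$ for a fixed profile with $w(1)>0$ and $\sum_jj^2w(j)<\infty$. This includes the consecutive coupling of \cite{TDK} and the non-cyclic Gaussian coupling of \cite{BCKD}. Define
\[
e_t(f)=\e(Y_t-Y_{t+1})^2,\qquad \cE(f)=\sum_{t<M}e_t(f),\qquad \cN(f)=\sum_{t\le M}\|f_t\|_{\mu_t}^2.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:chain}
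\e(Y_t-Y_s)^2\le(s-t)\sum_{j=t}^{s-1}e_j(f).
\end{equation}
Hence \eqref{eq:ray} equals $\cE(f)/\cN(f)$ up to factors depending only on $w$. Subtracting from each $f_t$ its mean does not increase any $e_t(f)$.

\subsection{Communities and degree fluctuations}

Communities are described by labelings $a_t\colon V\to\{1,\dots,k\}$ with classes $A_t^i$. Let $\Pi_t$ replace an observable by its $d_t$-weighted average on each community. Let $P_t$ be the corresponding averaging operator for the weights $\mu_t$, and put $Pf=(P_tf_t)_t$.

\begin{definition}[Admissible networks]\label{def:adm}
Let $0<\sigma<1<\Delta$ and $\Gamma\ge1$. A temporal network, together with $\mu_1$ and the labelings, is \emph{admissible} if, for all $t$, $x$ and $i$,
\begin{itemize}
\item[(A1)] $\Delta^{-1}\le d_{t+1}(x)/d_t(x)\le\Delta$;
\item[(A2)] the operator norm of $S_t-\Pi_t$ with respect to $\|\cdot\|_t$ is at most $\sigma$;
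\item[(A3)] $1\le\vol_t(V)\le\Gamma$, \ $\vol_t(A_t^i)\ge\Gamma^{-1}$ \ and \ $\Gamma^{-1}\le\mu_1(x)/d_1(x)\le\Gamma$.
\end{itemize}
\end{definition}

For $k=1$, condition (A2) says that every snapshot is a two-sided spectral expander. Rescaling a snapshot does not change $S_t$, so the weights may be normalized before the conditions are checked. The edges can be completely rewired at each step, and the degrees of different nodes can be very different. For orientation, $\theta\approx(\Delta-1)/(2(1-\sigma))$ when both parameters are close to one.

\begin{definition}[Leakage, gap and balance]
The \emph{leakage} is
\[
\phi=\max_t\Big(\sum_{x,y:\,a_t(x)\ne a_t(y)}\omega_t(x,y)+\vol_t\{a_{t+1}\ne a_t\}\Big),
\]
with $a_{M+1}=a_M$. The \emph{snapshot gap} $\gamma$ is the largest number such that every $S_t$ has norm at most $1-\gamma$ on the observables with $\vol_t(g)=0$. We put $\ell=\max\{1,\max_{t,x}\log(1/d_t(x))\}$. The walk is \emph{balanced} if
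\[
\mu_t(A_t^i)\ge m:=1/(2\Gamma^2)\qquad\text{for all $t$ and $i$.}
\]
\end{definition}

If degree ratios are polynomial in $N$, then $\ell=O(\log N)$. For $k=1$ the leakage vanishes and the walk is balanced. For $k\ge2$, testing $S_t$ on a centered community indicator gives $\gamma\le C\phi$.

From now on, all networks are admissible and $\theta$ is given by \eqref{eq:theta}. The letters $c$ and $C$ denote small and large positive constants that depend only on $\sigma$, $\Delta$, $\Gamma$ and, where $\bC_H$ is involved, on $w$. We write $\asymp$ for equality up to such constants. With $\rho=\sigma\sqrt\Delta$, we have
\[
\Delta=\sigma^{-2\theta},\qquad \rho=\sigma^{1-\theta},\qquad \theta<1\iff\rho<1,\qquad \theta<\tfrac12\iff\sigma\Delta<1.
\]

\section{Distortion of the walker distribution}\label{sec:dist}

We study the density $u_t=\mu_t/d_t$. Each step first averages this density and then multiplies it by a ratio of degrees.

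\begin{lemma}\label{lem:step}
We have $u_{t+1}=(d_t/d_{t+1})\,S_tu_t$, and every observable $\psi$ satisfies
\begin{equation}\label{eq:small}
\|S_t\psi\|_t\le\Big(\sigma+\sqrt{\Gamma\vol_t\{\psi\ne0\}}\Big)\|\psi\|_t.
\end{equation}
If $\theta<1$, then $\|u_t\|_t\le C$ for all $t$. The same bound holds for the density of a walker started at any node and time, after at least $C\ell$ steps.
\end{lemma}

This controls regions of high density. Regions of low density are harder to exclude. The degrees inside such a region can grow while the degrees outside shrink, so the ratio of the two volumes can change by $\Delta^2$. This is the origin of the second threshold.

\begin{lemma}\label{lem:hole}
Let $\theta<1/2$. For every $\varepsilon>0$ there are $\phi_0>0$ and $0<\xi_0\le\Gamma^{-1}$, depending only on $\varepsilon,\sigma,\Delta,\Gamma$, such that every balanced walk with $\phi\le\phi_0$ satisfies $\vol_t\{u_t<\xi_0\}\le\varepsilon$ for all $t$.
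\end{lemma}

\begin{theorem}[Distortion]\label{thm:dist}
Let the network be admissible, and let $g\colon V\to[0,1]$ and $1\le t\le M$.
\begin{itemize}
\item[i)] If $\theta<1$, then $\mu_t(g)\le C\vol_t(g)^{1/(1+\theta)}$. Here the communities, and even their number, may change arbitrarily with time.
\item[ii)] If $\theta<1/2$, the walk is balanced and $\phi\le c$, then $\mu_t(g)\ge c\vol_t(g)^{1/(1-\theta)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $b=\vol_t(g)$, which we may assume to be positive. In a step from $t$ to $t+1$, let $R=d_{t+1}/d_t\in[\Delta^{-1},\Delta]$.

i) Put $O_t(\xi)=\|(u_t-\xi)_+\|_t$. By lemma~\ref{lem:step} and Jensen's inequality,
\[
O_{t+1}(\Delta\xi)^2=\vol_t\big(R^{-1}(S_tu_t-R\Delta\xi)_+^2\big)
\le\Delta\|(S_tu_t-\xi)_+\|_t^2\le\Delta\|S_t(u_t-\xi)_+\|_t^2.
\]
Since $\vol_t\{u_t>\xi\}\le1/\xi$, inequality \eqref{eq:small} gives
\[
O_{t+1}(\Delta\xi)\le\rho\big(1+\sigma^{-1}\sqrt{\Gamma/\xi}\big)\,O_t(\xi).
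\]
Let $O^{(j)}=\max_tO_t(\Gamma\Delta^j)$ for $j\ge0$. The term $t=1$ vanishes by (A3), and hence
\[
O^{(j+1)}\le\rho\,(1+\sigma^{-1}\Delta^{-j/2})\,O^{(j)}.
\]
We have $O^{(0)}\le C$, and the product of the correction factors converges. Thus $O^{(j)}\le C\rho^j$. Using $u_t\le\xi+(u_t-\xi)_+$ and $\|g\|_t\le\sqrt b$, we obtain
\[
\mu_t(g)\le\Gamma\Delta^jb+C\rho^j\sqrt b.
\]
Choose the smallest $j\ge0$ with $\sigma^{2(1+\theta)j}\le b$. Both terms are then at most $C\sigma^{2j}\le Cb^{1/(1+\theta)}$. Neither this argument nor the proof of lemma~\ref{lem:step} compares labelings at different times.

ii) Put $U_t(\xi)=\|(1-u_t/\xi)_+\|_t$ and $F(\xi)=\max_t\vol_t\{u_t<\xi\}$. As before,
\[
U_{t+1}(\xi/\Delta)^2=\vol_t\Big(R\Big(1-\frac{\Delta S_tu_t}{R\xi}\Big)_+^2\Big)\le\Delta\|S_t(1-u_t/\xi)_+\|_t^2,
\]
so that
\begin{equation}\label{eq:low}
U_{t+1}(\xi/\Delta)\le\rho\big(1+\sigma^{-1}\sqrt{\Gamma F(\xi)}\big)\,U_t(\xi).
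\end{equation}
In the other direction,
\begin{equation}\label{eq:FU}
F(\xi/2)\le4\max_tU_t(\xi)^2.
\end{equation}
Choose $\varepsilon>0$ such that $\rho_1:=\rho(1+\sigma^{-1}\sqrt{\Gamma\varepsilon})<1$, and take $\xi_0$ from lemma~\ref{lem:hole}. Let $\xi_j=\xi_0\Delta^{-j}$ and $U^{(j)}=\max_tU_t(\xi_j)$. Again the term $t=1$ vanishes.

Inequality \eqref{eq:low} first gives $U^{(j)}\le C\rho_1^j$. By \eqref{eq:FU} and a bounded shift of $j$, it follows that $F(\xi_j)\le C\rho_1^{2j}$. Inserting this into \eqref{eq:low} yields $U^{(j+1)}\le\rho(1+C\rho_1^j)U^{(j)}$. Therefore $U^{(j)}\le C\rho^j$ and $F(\xi_j)\le C_1\rho^{2j}$ for a constant $C_1$.

Take the smallest $j\ge0$ with $C_1\rho^{2j}\le b/2$. Then $\sigma^{2(1-\theta)j}\asymp b$, and
\[
\mu_t(g)\ge\xi_j\big(b-F(\xi_j)\big)\ge\tfrac12\xi_0\,\sigma^{2\theta j}\,b\ge c\,b^{1/(1-\theta)}.\qedhere
\]
\end{proof}

The observable $g(x)=\sum_{y:\,a_{t+1}(y)\ne a_t(x)}S_t(x,y)$ has $\vol_t(g)\le\phi$. For $\theta<1$, part i) thus bounds the probability of changing community by
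\begin{equation}\label{eq:chi}
\pr\big(a_t(X_t)\ne a_{t+1}(X_{t+1})\big)\le\chi:=C\phi^{1/(1+\theta)}.
\end{equation}

\begin{remark}\label{rem:bal}
By (A3), every community initially has mass at least $2m$. By \eqref{eq:chi}, it retains mass at least $m$ for $t\le1+m/\chi$. For $\theta<1$, balance is therefore automatic when $M\le c\phi^{-1/(1+\theta)}$. For longer horizons it is a hypothesis on the distributions $\mu_t$.
\end{remark}

\section{Spectral properties of the spatio-temporal random walk}\label{sec:spec}

\subsection{Slow eigenvectors}

Since $\mu_t$ and $d_t$ are not pointwise comparable, condition (A2) cannot be transferred to $L^2(\mu_t)$ one step at a time. It can be transferred over a logarithmic number of steps.

\begin{lemma}\label{lem:Q}
Let $\theta<1$ and $\phi\le c$, and let the walk be balanced. There is a positive integer $\tau\le C\ell$ such that, for $s=t+\tau$ and $r=t+2\tau\le M$, the operator
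\[
K_{ts}(I-P_s)K_{sr}\colon L^2(\mu_r)\to L^2(\mu_t)
\]
has norm at most $1/2$.
\end{lemma}

\begin{lemma}\label{lem:P}
Let $\theta<1$ and let the walk be balanced. Then $e_t(Pf)\le C\big(e_t(f)+\chi\|f_t\|_{\mu_t}^2\big)$ for all $f$ and $t<M$.
\end{lemma}

\begin{theorem}[Slow eigenvectors describe communities]\label{thm:vec}
Let the network be admissible with $\theta<1$, $\phi\le c$ and $M\ge C\ell$, and let the walk be balanced. Then every space--time observable satisfies
\begin{equation}\label{eq:poin}
\cN(f-Pf)\le C\ell^2\big(\cE(f)+\phi^{1/(1+\theta)}\cN(f)\big).
\end{equation}
In particular, an eigenvector $f$ of $\bC_H$ with eigenvalue $\lambda$ satisfies
\[
\|f-Pf\|_\nu^2\le C\ell^2\big(1-\lambda+\phi^{1/(1+\theta)}\big)\|f\|_\nu^2.
\]
If $k=1$, then $1-\lsp_1\ge c/\ell^2$.
\end{theorem}

\begin{proof}
Suppose first that $Pf=0$. Take $t<s<r$ as in lemma~\ref{lem:Q} and put $\varepsilon^2=2\tau\sum_{j=t}^{r-1}e_j(f)$. By \eqref{eq:chain}, any two of $Y_t,\dots,Y_r$ are at $L^2$-distance at most $\varepsilon$. Hence the observables
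\[
p(x)=\e[Y_t\mid X_s=x]\qquad\text{and}\qquad h(x)=\e[Y_r\mid X_s=x]
\]
both lie within $\varepsilon$ of $f_s$ in $L^2(\mu_s)$. Write $n=\|f_s\|_{\mu_s}$. Since $(I-P_s)f_s=f_s$, lemma~\ref{lem:Q} gives
\[
n^2-2\varepsilon n-\varepsilon^2\le\la p,(I-P_s)h\ra_{\mu_s}
=\la f_t,K_{ts}(I-P_s)K_{sr}f_r\ra_{\mu_t}\le\tfrac12(n+\varepsilon)^2.
\]
This forces $n\le7\varepsilon$, and so $\|f_j\|_{\mu_j}\le8\varepsilon$ for $t\le j\le r$. We can cover $\{1,\dots,M\}$ by such windows so that each step is used at most twice. Summation gives $\cN(f)\le C\ell^2\cE(f)$.

For general $f$, apply this to $f-Pf$ and use $\cE(f-Pf)\le2\cE(f)+2\cE(Pf)$ together with lemma~\ref{lem:P}. This proves \eqref{eq:poin}. The statement on eigenvectors follows from \eqref{eq:ray}. If $k=1$, then $\phi=0$ and $Pf=0$ for spatial $f$, which gives the last claim.
\end{proof}

\begin{remark}[Splits and merges]
Apart from the bounds of lemma~\ref{lem:step} and theorem~\ref{thm:dist}\,i), which hold through arbitrary changes of the communities, this proof is local in time. Suppose that the evolution consists of phases of length at least $C\ell$, with arbitrary splits and merges between them. For a balanced walk, \eqref{eq:poin} then remains valid with migration counted in $\phi$ only within the phases.
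\end{remark}

\begin{remark}[Long-range coupling]\label{rem:long}
Let $k=1$ and $\theta<1$. For spatial $f$ and $r-t\ge2\tau$, lemma~\ref{lem:Q} gives $\e(Y_t-Y_r)^2\ge\frac12(\e Y_t^2+\e Y_r^2)$. By \eqref{eq:ray}, arbitrary coupling weights therefore satisfy
\[
1-\lsp_1\ge\frac12\min_t\sum_{|s-t|\ge2\tau}h_{ts}.
\]
For a fixed profile, in contrast, the order $\ell^{-2}$ is attained (theorem~\ref{thm:sharp}\,v)). This makes precise the suggestion in \cite{BCKD} that longer couplings suppress slow modes unrelated to communities.
\end{remark}

\subsection{Leading spatial eigenvalues}

\begin{theorem}[Spatial spectral gap]\label{thm:val}
Let the network be admissible with $k\ge2$ communities.
\begin{itemize}
\item[i)] If $\theta<1$, then $1-\lsp_{k-1}\le C\phi^{1/(1+\theta)}$.
\item[ii)] If $\theta<1/2$, the walk is balanced, $\ell^2\phi^{1/(1+\theta)}\le c$ and $M\ge C\ell$, then $1-\lsp_1\ge c\gamma^{1/(1-\theta)}$.
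\end{itemize}
\end{theorem}

\begin{proof}
i) We may assume $\chi\le m$, since all eigenvalues are at least $-1$. Let $L=\lfloor m/\chi\rfloor$, with $L=\infty$ if $\chi=0$, and let $\psi_t=(1-(t-1)/L)_+$. For $v\in\mathbb R^k$ define
\[
f_t=\psi_t\big(v\circ a_t-\mu_t(v\circ a_t)\big).
\]
These observables form a spatial subspace of dimension $k-1$. Normalize so that $\max v-\min v=1$. By remark~\ref{rem:bal}, $\|f_t\|_{\mu_t}^2\ge\psi_t^2m/2$, and so $\cN(f)\ge c\min\{L,M\}$. By \eqref{eq:chi}, we have $e_t(f)\le2\chi+2L^{-2}\le C\chi$, while $e_t(f)=0$ for $t>L$. Thus $\cE(f)\le C\chi\,\cN(f)$, and the min--max principle proves the claim.

ii) Let $f$ be spatial and put $n_t=\|f_t\|_{\mu_t}$. Call $t<M$ \emph{regular} if $n_t>0$ and $\|f_t-P_tf_t\|_{\mu_t}\le n_t/2$. We show that
\begin{equation}\label{eq:reg}
e_t(f)\ge c\,\gamma^{1/(1-\theta)}n_t^2\qquad\text{for regular }t.
\end{equation}
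By balance, $|P_tf_t|\le\Lambda:=n_t/\sqrt m$. Let $F$ and $G$ be the truncations of $f_t$ and $f_{t+1}$ to $[-\Lambda,\Lambda]$. Then $\|F-P_tf_t\|_{\mu_t}\le n_t/2$. Since $P_tf_t$ has mean zero and norm at least $\sqrt3\,n_t/2$, the $\mu_t$-variance of $F$ is at least $n_t^2/8$.

Let $\bar F$ be the $d_t$-weighted mean of $F$, and consider
\[
g_0=\frac{(F-\bar F)^2}{4\Lambda^2},\qquad
g(x)=\sum_yS_t(x,y)\frac{(F(x)-G(y))^2}{4\Lambda^2}.
\]
Both take values in $[0,1]$. As $\mu_t(g_0)\ge m/32$, theorem~\ref{thm:dist}\,i) gives $\vol_t(g_0)\ge c$. Splitting $F$ and $G$ into their $d_t$-weighted means and the remainders, we find
\[
4\Lambda^2\vol_t(g)=\|F\|_t^2+\|G\|_t^2-2\la F,S_tG\ra_t\ge\gamma\|F-\bar F\|_t^2.
\]
Hence $\vol_t(g)\ge c\gamma$, and theorem~\ref{thm:dist}\,ii) gives $\mu_t(g)\ge c\gamma^{1/(1-\theta)}$. Truncation does not increase differences, so $e_t(f)\ge4\Lambda^2\mu_t(g)$. This proves \eqref{eq:reg}.

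The remaining times $t<M$ contribute at most $4\cN(f-Pf)$ to $\cN(f)$, and $n_M^2\le2n_{M-1}^2+2e_{M-1}(f)$. We may assume $\gamma>0$. Combining \eqref{eq:poin} and \eqref{eq:reg}, we obtain
\[
\cN(f)\le C\big(\gamma^{-1/(1-\theta)}+\ell^2\big)\cE(f)+C\ell^2\phi^{1/(1+\theta)}\cN(f).
\]
By assumption, the last term can be absorbed on the left. Finally, $\gamma\le C\phi\le C\ell^{-2}$ implies $\ell^2\le C\gamma^{-1/(1-\theta)}$, which completes the proof.
\end{proof}

\section{Extremal examples}\label{sec:ex}

We now show that the preceding results describe the worst case. All examples have period two, and their degrees take only two values, whose ratio is at most $\Delta$. Constants in this section may also depend on the auxiliary parameters $q$ and $\delta$ chosen below.

\begin{theorem}[Optimality]\label{thm:sharp}
Let $0<\sigma<1<\Delta$ and $\eta>0$. The following statements hold for admissible networks with $\Gamma=2\Delta$, uniform $\mu_1$, fixed communities and a balanced walk. In all examples with $k=2$ we have $\gamma\asymp\phi$.
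\begin{itemize}
\item[i)] If $\theta<1$, the exponent in theorem~\ref{thm:dist}\,i) cannot be increased, even for $k=1$. There are networks with $k=2$, $\phi\to0$ and $\ell\asymp\log(1/\phi)$ such that $1-\lsp_1\ge\phi^{1/(1+\theta)+\eta}$ for all $M\ge C\ell$.
\item[ii)] If $\theta<1/2$, the exponent in theorem~\ref{thm:dist}\,ii) cannot be decreased, even for $k=1$. There are networks with $k=2$, $\phi\to0$ and $\ell\asymp\log(1/\phi)$ such that $1-\lsp_1\le\phi^{1/(1-\theta)-\eta}$ for all sufficiently large $M$.
\item[iii)] If $\theta>1/2$, there is a network with $k=1$ and sets $E_t$ with $\vol_t(E_t)\ge1/2$ and $\mu_t(E_t)\to0$. For every small fixed $\phi>0$, there is a network with $k=2$ and $1-\lsp_1\le C/M$.
\item[iv)] If $\theta>1$, no bound $\mu_t(E)\le C\vol_t(E)^\alpha$ with $\alpha>0$ holds. There is a network with $k=1$ and $1-\lsp_1\le C/M$. There are also networks with $k=2$ and $\phi\to0$ such that $1-\lsp_1\ge c/\log^3(1/\phi)$ for all $M\ge C\ell$.
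\item[v)] For every $\theta>0$, there are networks with $k=1$ and $\ell\asymp\log N\to\infty$ such that $1-\lsp_1\le C/\ell^2$ for all $M\ge C\ell$.
\end{itemize}
\end{theorem}

The rest of this section proves the theorem.

\subsection{Reservoirs and pipelines}

Fix rational numbers $0<q<\sigma^2$ and $1<\delta\le\Delta$. The number $\theta'=\log\delta/\log q^{-1}<\theta$ can be made arbitrarily close to $\theta$.

A community will consist of a \emph{reservoir} $W$, whose nodes have degree one, and several \emph{blocks}, on each of which the degree is constant. To \emph{join} two sets means to place a complete bipartite graph with equal weights between them. In each snapshot, some disjoint pairs of blocks are joined by \emph{links}. The remaining degree of each block is used to join it to its own reservoir. The remaining degree of the reservoir is spent on a complete graph with loops and equal weights. If $k=2$, the two communities are mirror images, so that each always has walker mass $1/2$. At the end, all weights are divided by $k|W|$.

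\begin{lemma}\label{lem:block}
Suppose that, before normalization, the blocks have total volume at most $\varepsilon|W|$ with $\varepsilon\le1$. Suppose also that a link between blocks $E$ and $E'$ has total weight at most $\sqrt{q\vol_t(E)\vol_t(E')}$. Then $S_t-\Pi_t$ has norm at most $\sqrt q+3\sqrt\varepsilon$. If all degrees lie in $[1,\Delta]$ before normalization, then (A1) and (A3) hold with $\Gamma=2\Delta$ and uniform $\mu_1$.
\end{lemma}

A \emph{pipeline} of length $J$ has blocks $E_j^0$ and $E_j^1$ of size $n_j$ for $0\le j\le J$. Superscripts are read modulo two. In snapshot $t$, the blocks $E_j^t$ are \emph{senders} and the blocks $E_j^{t+1}$ are \emph{receivers}. For $1\le j\le J$, the sender $E_{j-1}^t$ is linked to the receiver $E_j^{t+1}$ in one of four ways.
\begin{center}
\begin{tabular}{lcccc}
\toprule
link & sender degree & receiver degree & $n_j/n_{j-1}$ & passage probability\\
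\midrule
concentrating & $1$ & $\delta$ & $q/\delta$ & $q$\\
depleting & $\delta$ & $1$ & $q\delta$ & $q$\\
funneling & $1$ & $\delta$ & $1/(q\delta)$ & $1$\\
releasing & $1$ & $1$ & $1/q$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
In each case the smaller of the two volumes is $q$ times the larger, and the weight of the link is the smaller volume. The last column is the probability that a walker in the sender moves to the receiver. In the first two cases, the receiver has no other neighbors.

The receiver $E_0^{t+1}$ and the sender $E_J^t$ have degree one. If $k=2$, the two copies of $E_J^t$ are linked with weight $qn_J$, and these are the only edges between the communities.

All our pipelines satisfy $\sum_jn_j\le Cn_0$ and $\min_jn_j\le e^{-cJ}n_0$. We choose $n_0=e^{O(J)}$ so that all sizes are integers, and put $|W|=\lceil4\Delta J\sum_jn_j\rceil$. Then
\[
N\asymp|W|\asymp Jn_0\qquad\text{and}\qquad \ell\asymp\log N\asymp J.
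\]
Lemma~\ref{lem:block} applies with $\varepsilon=1/J$, so the network is admissible for large $J$.

\begin{lemma}\label{lem:pipe}
Let $k=2$, let $J$ be large, and let $p$ be the product of the $J$ passage probabilities. Then $\gamma\asymp\phi\asymp n_J/|W|$. If $M\ge3J+5$, then $1-\lsp_1\ge cp/J^3$.
\end{lemma}

For two mirror-image communities, the observable with values $\pm1$ on them is spatial. It gives
\begin{equation}\label{eq:cross}
1-\lsp_1\le\frac CM\sum_{t<M}\pr(\text{the walker changes community in step }t).
\end{equation}

\subsection{Example 1 -- the two exponents}

Use only concentrating links. For $k=1$ and $t=J+1$, we have
\[
\mu_t(E_J^t)=q^Jn_0/N\asymp q^J/J,\qquad \vol_t(E_J^t)\asymp(q/\delta)^J/J.
\]
Since $q/\delta=q^{1+\theta'}$, the first quantity is the second raised to the power $1/(1+\theta')+o(1)$ as $J\to\infty$. For $k=2$, lemma~\ref{lem:pipe} gives $\phi\asymp q^{(1+\theta')J}/J$ and $1-\lsp_1\ge cq^J/J^3$. Taking $\theta'$ close to $\theta$ proves i).

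Now use only depleting links, noting that $q\delta=q^{1-\theta'}<1$. For $k=1$ and $t=J+1$, we have $\mu_t(E_J^t)\asymp q^J/J$ and $\vol_t(E_J^t)\asymp q^{(1-\theta')J}/J$. For $k=2$, a walker that changes community in a step $t>J$ must just have passed through all $J$ links. Thus \eqref{eq:cross} gives
\[
1-\lsp_1\le C(q^J+J/M),\qquad\text{while}\qquad \gamma\asymp\phi\asymp q^{(1-\theta')J}/J.
\]
This proves ii).

\subsection{Example 2 -- a permanent hole}

Let $\theta>1/2$, that is, $1/\Delta<\sigma$. Take two nodes $x^0$ and $x^1$. In snapshot $t$, connect them by an edge of weight one and give $x^{t+1}$ a loop of weight $\Delta-1$. Normalize the total volume to one. The nontrivial eigenvalue of $S_t$ is $-1/\Delta$, so the network is admissible with $k=1$. The node $x^{t+1}$ has more than half of the volume of snapshot $t$, but
\[
\mu_{t+1}(x^{t+2})=\mu_t(x^{t+1})/\Delta.
\]
Its walker mass therefore decays geometrically.

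For $k=2$, take two copies and, before normalizing, replace weight $\varepsilon$ of each loop by an edge of weight $\varepsilon$ between the copies of $x^{t+1}$. This changes $S_t$ by at most $2\varepsilon$ in norm, so the network is admissible for small $\varepsilon$. Apart from loops, each snapshot is a path with weights proportional to $1,\varepsilon,1$, and its spectrum is bounded below by $-\sigma$. Hence $\gamma\asymp\phi\asymp\varepsilon$. The total mass of the two copies of $x^{t+1}$ obeys the same recursion as before. The sum in \eqref{eq:cross} is thus bounded, which proves iii).

\subsection{Example 3 -- invented and hidden communities}

Let $\theta>1$, that is, $1/\Delta<\sigma^2$. Take one reservoir and four single-node blocks $x_i^0,x_i^1$, where $i=1,2$. In snapshot $t$, give $x_i^t$ degree one and $x_i^{t+1}$ degree $\Delta$, and link them with weight one. Lemma~\ref{lem:block}, which does not need $q$ to be rational, applies with $q=1/\Delta$. For a sufficiently large fixed $|W|$, the network is admissible with $k=1$.

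A walker that is at $x_i^t$ at time $t$ is at $x_i^s$ at every later time $s$. Every walker is eventually caught in one of these two traps, although all snapshots are expanders. The observable $f_t=\one_{\{x_1^t\}}-\one_{\{x_2^t\}}$ is spatial by symmetry. Along a trajectory it changes at most once, from $0$ to $\pm1$. Thus $\cE(f)\le1$ and $\cN(f)\ge2M/N$, which gives $1-\lsp_1\le C/M$.

Next, choose $q\delta>1$ and take a pipeline of funneling links. For $k=1$ and $t=J+1$, the set $E_J^t$ has mass at least $c/J$ and volume at most $(q\delta)^{-J}$. This excludes every power bound. For $k=2$, lemma~\ref{lem:pipe} applies with $p=1$ and gives $1-\lsp_1\ge c/J^3$, whereas $\log(1/\phi)\asymp J$. This proves iv).

\subsection{Example 4 -- transient spurious modes}

Let $k=1$. Use $J_1$ concentrating links followed by $J_2=\lfloor\theta'J_1/2\rfloor$ releasing links, so that $q^{-J_2}\le\delta^{J_1/2}$. For $0\le i\le J_2$, put $t_i=J_1+1+i$ and $B_i=E_{J_1+i}^{t_i}$. The mass of $B_0$ at time $t_0$ is $m_0=q^{J_1}n_0/N$.

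Every walker in $B_{i-1}$ at time $t_{i-1}$ moves to $B_i$. Other walkers enter $B_i$ in this step only from the reservoir, and their mass is at most
\[
n_{J_1+i}/|W|\le C\delta^{-J_1}q^{-i}m_0.
\]
The total mass entering in this way is at most $C\delta^{-J_1/2}m_0$.

Let $f_{t_i}=\sin(\pi i/J_2)\one_{B_i}$, let $f_t=0$ at all other times, and subtract the means. For large $J_1$, we obtain
\[
\cE(f)\le Cm_0\big(J_2^{-1}+\delta^{-J_1/2}\big),\qquad \cN(f)\ge cm_0J_2.
\]
Hence $1-\lsp_1\le C/J_2^2\le C/\ell^2$. This proves v) and completes the proof of theorem~\ref{thm:sharp}.\qed

\section{Conclusion}\label{sec:con}

For admissible networks, the relation between the spatio-temporal random walk and the communities of the snapshots changes at $\sigma\Delta=1$ and at $\sigma^2\Delta=1$. Consider well-separated, slowly evolving communities that stay populated over at least a logarithmic horizon. Below the first threshold, the spatial spectral gap is bounded on both sides by optimal powers of static quantities. Between the thresholds, slow eigenvectors still describe the communities, but the eigenvalues can overstate their separation without limit. Above the second threshold, metastability neither implies nor follows from community structure in the snapshots. There it is advisable to equalize the degrees over time by adding loops, as in \cite{AKL}, at the price of slower mixing.

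Several cases remain open. We have not treated the spectral bounds at their critical values $\theta=1/2$ and $\theta=1$, or the lower bound when a community is drained of walkers. Our bounds apply to lazy walks and to networks with a fixed edge set, but the extremal examples use negative eigenvalues and rewiring. The optimal thresholds for these subclasses may therefore be larger.

\begin{thebibliography}{99}
\bibitem{AKL} C.~Avin, M.~Kouck\'y and Z.~Lotker. Cover time and mixing time of random walks on dynamic graphs. \emph{Random Structures \& Algorithms} 52 (2018), 576--596.
\bibitem{BCKD} F.~Bla\v{s}kovi\'c, T.~O.~F.~Conrad, S.~Klus and N.~Djurdjevac Conrad. Spectral clustering of time-evolving networks using spatio-temporal random walks. arXiv:2606.27850 (2026).
\bibitem{CSZ} L.~Cai, T.~Sauerwald and L.~Zanetti. Random walks on randomly evolving graphs. arXiv:2006.10589 (2020).
\bibitem{DG} E.~De Giorgi. Sulla differenziabilit\`a e l'analiticit\`a delle estremali degli integrali multipli regolari. \emph{Mem. Accad. Sci. Torino} 3 (1957), 25--43.
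\bibitem{FKK} G.~Froyland, M.~Kalia and P.~Koltai. Spectral clustering of time-evolving networks using the inflated dynamic Laplacian for graphs. arXiv:2409.11984 (2024).
\bibitem{FSM} G.~Froyland, N.~Santitissadeekorn and A.~Monahan. Transport in time-dependent dynamical systems: Finite-time coherent sets. \emph{Chaos} 20 (2010), 043116.
\bibitem{HK} R.~Huang and T.~Kumagai. Stability and instability of Gaussian heat kernel estimates for random walks among time-dependent conductances. \emph{Electron. Commun. Probab.} 21 (2016).
\bibitem{LY} A.~Lasota and J.~A.~Yorke. On the existence of invariant measures for piecewise monotonic transformations. \emph{Trans. Amer. Math. Soc.} 186 (1973), 481--488.
\bibitem{OT} A.~Olshevsky and J.~N.~Tsitsiklis. Degree fluctuations and the convergence time of consensus algorithms. \emph{IEEE Trans. Automat. Control} 58 (2013), 2626--2631.
\bibitem{PSZ} R.~Peng, H.~Sun and L.~Zanetti. Partitioning well-clustered graphs: Spectral clustering works! \emph{SIAM J. Comput.} 46 (2017), 710--743.
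\bibitem{SCZ} L.~Saloff-Coste and J.~Z\'u\~niga. Merging and stability for time inhomogeneous finite Markov chains. arXiv:1004.2296 (2010).
\bibitem{SZ} T.~Sauerwald and L.~Zanetti. Random walks on dynamic graphs: Mixing times, hitting times, and return probabilities. arXiv:1903.01342 (2019).
\bibitem{TDK} M.~Trower, N.~Djurdjevac Conrad and S.~Klus. Clustering time-evolving networks using the spatiotemporal graph Laplacian. \emph{Chaos} 35 (2025), 013126.
\end{thebibliography}

\appendix
\section{Proofs of lemmas from sections~\ref{sec:dist}--\ref{sec:ex}}\label{app}

\begin{proof}[Proof of lemma~\ref{lem:step}]
By symmetry of the weights, $\mu_{t+1}(y)=\sum_xu_t(x)\omega_t(x,y)=d_t(y)(S_tu_t)(y)$. In particular, all $\mu_t$ are positive. Condition (A3) gives
\[
\|\Pi_t\psi\|_t^2=\sum_i\frac{\vol_t(\psi\one_{A_t^i})^2}{\vol_t(A_t^i)}\le\Gamma\vol_t(|\psi|)^2.
\]
Together with (A2), this yields $\|S_t\psi\|_t\le\sigma\|\psi\|_t+\sqrt\Gamma\vol_t(|\psi|)$, and the Cauchy--Schwarz inequality gives \eqref{eq:small}. Since $\vol_t(u_t)=1$, we also obtain
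\[
\|u_{t+1}\|_{t+1}\le\sqrt\Delta\,\|S_tu_t\|_t\le\rho\|u_t\|_t+\sqrt{\Delta\Gamma}.
\]
This recursion holds for every starting distribution. The initial norm is at most $\sqrt\Gamma$ for $\mu_1$ and at most $e^{\ell/2}$ for a point mass. Iteration proves the remaining claims.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:hole}]
Fix a label $i$ and consider the odds
\[
o_t(\xi)=\frac{\vol_t(A_t^i\cap\{u_t<\xi\})}{\vol_t(A_t^i\cap\{u_t\ge\xi\})}.
\]
Let $\xi_*=m/(2\Gamma)$. The nodes with $u_t<\xi_*$ carry mass at most $m/2$, so $A_t^i\cap\{u_t\ge\xi_*\}$ carries mass at least $m/2$. Since $\|u_t\|_t\le C$, this set has at least a fixed fraction $z_0>0$ of the volume of $A_t^i$. For $\xi\le\xi_*$, we thus have $o_t(\xi)\le1/z_0$, and $o_1(\xi)=0$ by (A3).

Choose $0<\eta<1$ with $\kappa:=\sigma^2\Delta^2(1-\eta)^{-2}<1$, and put $L=2/(\eta z_0)$. Let $0<b_0\le1/2$ and assume $4\Gamma\phi\le\eta z_0b_0$. For $t<M$ and $L\xi\le\xi_*$, define
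\[
A=A_t^i,\qquad Z=A\cap\{u_t\ge L\xi\},\qquad B=A\cap\{S_tu_t<\xi\}.
\]
Let $z\ge z_0$ and $b$ be the fractions of $\vol_t(A)$ that lie in $Z$ and $B$. On $B$ we have $S_t\one_Z\le1/L$, and the edges leaving $A$ have total weight at most $\phi$. Expanding the inner product therefore gives
\[
\la\one_B-b\one_A,\,S_t(\one_Z-z\one_A)\ra_t\le(b/L-bz)\vol_t(A)+2\phi.
\]
On the other hand, $\Pi_t(\one_Z-z\one_A)=0$, so (A2) bounds the left side from below. It follows that
\[
bz\le\sigma\sqrt{b(1-b)z(1-z)}+b/L+2\Gamma\phi.
\]
If $b\ge b_0$, the last two terms sum to at most $\eta bz$. Whether or not $b\ge b_0$, we conclude that $b<1$ and
\[
\frac b{1-b}\le\frac{\sigma^2}{(1-\eta)^2}\,o_t(L\xi)+2b_0.
\]
In particular, $1-b\ge c$.

Now $u_{t+1}\ge S_tu_t/\Delta$, and $A$ differs from $A_{t+1}^i$ by a set of $d_t$-volume at most $\phi$. For small $\phi$, condition (A1) gives
\[
o_{t+1}(\xi/\Delta)\le\Delta^2\,\frac{b+\Gamma\phi}{1-b-\Gamma\phi}\le\kappa\,o_t(L\xi)+2\Delta^2b_0+C\phi.
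\]
Iterating, we obtain
\[
\max_to_t\big(\xi_*(L\Delta)^{-j}\big)\le\frac{\kappa^j}{z_0}+\frac{2\Delta^2b_0+C\phi}{1-\kappa}.
\]
Choose $j$ large, $b_0$ small and then $\phi_0$ small, so that the right side is at most $\varepsilon/\Gamma$. Summing over the communities proves the claim with $\xi_0=\xi_*(L\Delta)^{-j}$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:Q}]
Denote the operator by $Q$. Let $|g|\le1$, and put $h_j=K_{jr}g$ and $D_j=\|h_j-\Pi_jh_j\|_j$ for $j\le r$, with $h_r=g$. Write $\Pi_{j+1}h_{j+1}=v\circ a_{j+1}$, where $|v|\le1$, and let $\psi=h_{j+1}-v\circ a_{j+1}$. Then $\|\psi\|_j\le\sqrt\Delta D_{j+1}$ and
\[
h_j=\big[\Pi_j\psi+v\circ a_j\big]+(S_j-\Pi_j)\psi+\big[S_j(v\circ a_{j+1})-v\circ a_j\big].
\]
The first bracket is constant on the communities at time $j$. By Jensen's inequality, the second bracket has norm at most $2\sqrt\phi$. Hence $D_j\le\rho D_{j+1}+2\sqrt\phi$. As $D_r\le\sqrt\Gamma$, we get $D_s\le C(\rho^\tau+\sqrt\phi)$.

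Let $\zeta=h_s-\Pi_sh_s$, so that $Qg=K_{ts}\zeta-K_{ts}P_s\zeta$. If $\tau\ge C\ell$, then lemma~\ref{lem:step}, applied to a walker started at a single node, gives $|K_{ts}\zeta|\le CD_s$ everywhere. By balance and the same lemma, $|P_s\zeta|\le\mu_s(|\zeta|)/m\le CD_s$. Thus $Q$ has norm at most $C(\rho^\tau+\sqrt\phi)$ on $L^\infty$. This is at most $1/8$ for a suitable $\tau\asymp\ell$ and $\phi\le c$.

The Koopman operators and $P_s$ are contractions between the corresponding spaces $L^1(\mu_j)$, so $Q$ has $L^1$-norm at most $2$. The Schur test bounds its $L^2$-norm by $\sqrt{2/8}=1/2$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:P}]
Let $I_t=a_t(X_t)$, $v_t(i)=\e[Y_t\mid I_t=i]$ and $n_t=\|f_t\|_{\mu_t}$. Balance gives $|v_t(i)|\le n_t/\sqrt m$. By \eqref{eq:chi} and the Cauchy--Schwarz inequality,
\[
\big|\e[Y_t\one_{\{I_t=i\}}]-\e[Y_{t+1}\one_{\{I_{t+1}=i\}}]\big|\le\sqrt{e_t(f)}+\sqrt\chi\,n_t,
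\]
and $|\pr(I_t=i)-\pr(I_{t+1}=i)|\le\chi$. Both probabilities are at least $m$, and $\chi\le C$. Hence
\[
|v_t(i)-v_{t+1}(i)|\le C\big(\sqrt{e_t(f)}+\sqrt\chi\,n_t\big).
\]
Finally,
\[
e_t(Pf)\le2\,\e\big(v_t(I_t)-v_t(I_{t+1})\big)^2+2\max_i|v_t(i)-v_{t+1}(i)|^2,
\]
and the first term is at most $8\chi n_t^2/m$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:block}]
Let $\Pi^W$ be the orthogonal projection onto the span of the reservoir indicators. The sine of the angle between the indicator of a community and that of its reservoir is at most $\sqrt\varepsilon$. Thus $\|\Pi_t-\Pi^W\|\le\sqrt\varepsilon$.

Split $S_t$ according to block nodes and reservoir nodes. The part within the blocks is a direct sum over the links and has norm at most $\sqrt q$. All nodes of a reservoir have identical weights, so $S_t$ annihilates observables that are supported on a reservoir and have mean zero. A walker leaves a reservoir with probability at most $\varepsilon$. Hence the part within the reservoirs differs from $\Pi^W$ by at most $\varepsilon$.

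If $g$ is supported on the reservoirs and constant on each, the restriction of $S_tg$ to the blocks has squared norm at most $\varepsilon|W|\max g^2\le\varepsilon\|g\|_t^2$, before normalization. The off-diagonal part therefore has norm at most $\sqrt\varepsilon$. Adding the four bounds proves the first claim.

After normalization, the total volume lies in $[1,2]$ and each community has volume at least $1/2$. Since $k|W|\le N\le2k|W|$, the uniform distribution satisfies $1/(2\Delta)\le\mu_1/d_1\le1$. Condition (A1) is immediate.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:pipe}]
By construction, $\phi=qn_J/|W|$, and we know that $\gamma\le C\phi$. By (A2), no eigenvalue of $S_t$ is below $-\sigma$. An eigenvector $g$ with nonzero eigenvalue is constant on each block and on each of the reservoirs $W_1$ and $W_2$. Let $\mathcal D=\frac12\sum_{x,y}\omega_t(x,y)(g(x)-g(y))^2$, before normalization.

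Every block either sends a fraction at least $1-q$ of its volume to its reservoir, or is linked only to a larger block that does. Therefore
\[
\sum_{i=1,2}\ \sum_{x\in A^i_t}d_t(x)\big(g(x)-g(W_i)\big)^2\le C\mathcal D.
\]
The path through the two copies of $E_J^t$ gives $n_J(g(W_1)-g(W_2))^2\le C\mathcal D$. Together these yield $\|g-g(W_1)\|_t^2\le C(|W|/n_J)\mathcal D$, which proves $\gamma\ge c\phi$.

A walker in a sender moves to its reservoir, to the next block, which is then a sender, or across the cut. A walker in a receiver moves to its reservoir or to the previous block, which is then a receiver. After crossing the cut, the walker is in a receiver. From any node, it therefore reaches a reservoir within $J+1$ steps with probability at least $1-q$. From a receiver, it reaches its own reservoir within $J+1$ steps with certainty.

From $W_2$, the walker enters the first receiver with probability $n_0/|W|\ge c/J$. It then passes all links with probability $p$, crosses the cut with probability $q$, and reaches $W_1$ within $J+1$ further steps. Once there, it stays with probability at least $1-1/J$ per step. Every step into or within $W_1$ ends at a uniformly distributed node. With $\tau=3J+4$, every row of $K_{t,t+\tau}$ is thus at least $\beta:=cp/J$ times the uniform distribution on $W_1$.

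For spatial $f$, this implies $\e(Y_t-Y_{t+\tau})^2\ge\beta\|f_t\|_{\mu_t}^2$. By \eqref{eq:chain}, every $j$ with $t\le j\le t+\tau$ satisfies
\[
\|f_j\|_{\mu_j}^2\le\frac{4\tau}\beta\sum_{i=t}^{t+\tau-1}e_i(f).
\]
Covering $\{1,\dots,M\}$ by such windows gives $\cN(f)\le C\tau^2\beta^{-1}\cE(f)$, as required.
\end{proof}

\end{document}
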